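## ON ESCAPE TO INFINITY OF THE KIEFER-WOLFOWITZ PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Call a regression surface a *hill* if it has just one stationary point and falls to its infimum at infinity. Consider the Kiefer-Wolfowitz procedure with gains $an^{-\alpha}$ and spans $cn^{-\gamma}$ under the classical conditions $\alpha\le 1$, $\alpha+\gamma>1$, $\alpha-\gamma>\frac12$. In two or more dimensions, it converges almost surely on every hill with bounded derivatives of orders $2,\dots,k$, for all centered errors with bounded moments of every order, if and only if
$$(2k-1)\alpha-2(k-1)\gamma>k .$$
For stochastic gradient ascent with $\frac12<\alpha\le1$ the criterion is $\alpha>k/(2k-1)$. When the criterion fails, normal errors with variance between 1 and 3 can carry the estimates downhill to infinity. Independent normal errors of constant variance cannot do so, and for them bounded second derivatives suffice.

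**2. Introduction and preliminaries.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $R^p$, $u_1,\dots,u_p$ for the coordinate vectors, and $D$ for the gradient of the regression function $f$. The letter $K$ denotes a positive constant whose value may change from line to line.

An observation at $x$ has the form $Y(x)=f(x)+Z(x)$, where $Z(x)$ is an error. Starting from a fixed point $X_1$, the Kiefer-Wolfowitz (KW) procedure [12] sets

$$X_{n+1}=X_n+a_n\sum_{i=1}^p u_i(2c_n)^{-1}[Y(X_n+c_nu_i)-Y(X_n-c_nu_i)].\tag{1}$$

Throughout, $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$ with $a,c>0$. Separating the bias $L_n$ of the difference quotients from the contribution $U_n$ of the errors gives

$$X_{n+1}=X_n+a_n\{D(X_n)+L_n+U_n\}.\tag{2}$$

If $f$ has bounded second derivatives, then $\|L_n\|\le Kc_n$. We also treat the *gradient procedure*. This is (2) with $L_n=0$, the errors being the coordinates of $U_n$; for it we put $\gamma=0$.

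The early convergence theorems required $f$ to be unimodal along every line through its maximum $\theta$. Venter [19] asked whether it is enough for $\theta$ to be the only stationary point. For $f$ bounded above with bounded second derivatives, errors of bounded variance and suitable gains, he proved that almost surely (a.s.) either $X_n\to\theta$ or $\|X_n\|\to\infty$. He excluded the second alternative when $p=1$, when $\|x\|\,\|D(x)\|$ stays away from zero at infinity, and when $(x-\theta,D(x))\le0$ far from $\theta$. He doubted that it could be excluded in general, but the example he reported has unbounded second derivatives.

Later results of the same kind, such as [1] and [18], also leave escape possible. Criteria which exclude it, such as those of [3] and [16], ask that $f\to-\infty$ or that the drift remain substantial at infinity. They do not apply to a positive surface with a single summit which tends to zero at infinity. On such a surface the contours are compact and every path of steepest ascent leads to $\theta$, but the ridges may wind and the slope may be arbitrarily small. We determine when the procedure can be relied on to climb it.

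The answer is governed by the noise level
$$\tau_n=a_n/(4c_n^2)\ \text{ for the KW procedure},\qquad \tau_n=a_n/2\ \text{ for the gradient procedure}.$$
Measure time by $t_n=a_1+\dots+a_{n-1}$. The usual second order expansion of $f(X_{n+1})$ allows the errors to move the process along a level ridge at speed $\tau_n^{1/2}$. This accounts for the exponent $2/3$ in the work of Dereich and Kassing [7] on bounded sample sequences under a Łojasiewicz inequality. They showed in [8] that the corresponding exponent is sharp in a class of diffusions whose drift is comparable to a gradient. We find that with $k$ bounded derivatives the relevant speed is $\tau_n^{1-1/k}$. No Łojasiewicz inequality or algebraic structure is assumed of $f$.

**3. Main results.** We use the following conditions, in which $k\ge2$ is an integer.

- (a) $f$ has bounded continuous derivatives of orders $2,\dots,k$ on $R^p$.
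- (b) $f$ has exactly one stationary point $\theta$, and $f(x)\to\inf f\ge-\infty$ as $\|x\|\to\infty$.
- (c) Given the past $\mathcal F_n$, the errors at step $n$ have mean zero, and for each $q$ their absolute moments of order $q$ are bounded by a constant $K_q$.
- (d) For the KW procedure, $\alpha\le1$, $\alpha+\gamma>1$ and $\alpha-\gamma>\frac12$. For the gradient procedure, $\frac12<\alpha\le1$.
- (e) $(2k-1)\alpha-2(k-1)\gamma>k$; equivalently, $\sum a_n\tau_n^{1-1/k}<\infty$.

Under (b), $f$ attains its maximum at $\theta$ and nowhere else. For the KW procedure, (d) is Venter's condition on the gains, specialized to powers of $n$. Each theorem below holds for both procedures.

**THEOREM 1.** *If* (a)–(e) *hold, then $X_n\to\theta$ a.s.*

**THEOREM 2.** *Let $p\ge2$, and suppose that* (d) *holds and* (e) *fails. Then there are infinitely differentiable functions $f>0$ and $\sigma^2:R^p\to[1,3]$, with $f$ satisfying* (a) *and* (b), *which have the following property. If, given the past, the errors are independent and normal with mean zero, an error made at $x$ having variance $\sigma^2(x)$, then*
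$$\Pr\{\|X_n\|\to\infty\}>0\quad\text{for every starting point } X_1 .$$

**THEOREM 3.** *Suppose that* (a) *holds with $k=2$, that* (b) *and* (d) *hold, and that the errors are independent and normal with mean zero and a common positive variance. Then $X_n\to\theta$ a.s.*

An exact path of steepest ascent satisfies $\|x(t)-x(s)\|^2\le(t-s)\{f(x(t))-f(x(s))\}$, so it cannot travel without climbing. Theorem 1 follows from a stochastic version of this inequality which does not require (b).

**THEOREM 4.** *Let $f$ be bounded above and let* (a), (c), (d), (e) *hold. There is a $\delta>0$ such that a.s., for all large $n$ and all $n<m\le2n$,*
$$\|X_m-X_n\|^2\le4(t_m-t_n)\{f(X_m)-f(X_n)\}+n^{-\delta}.\tag{3}$$

We record some facts for later use. Under (a), (c) and (d) the sequence $\tau_n$ decreases, and for some $\delta_0>0$

$$a_n\le K\tau_n,\qquad \|L_n\|+\tau_n\le Kn^{\alpha-1-\delta_0},\tag{4}$$

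$$E\{U_n\mid\mathcal F_n\}=0,\qquad E\{\|a_nU_n\|^q\mid\mathcal F_n\}\le K_q'(a_n\tau_n)^{q/2}.\tag{5}$$

Suppose also that $f$ is bounded above. Taylor's theorem gives, for large $n$,
$$E\{f(X_{n+1})\mid\mathcal F_n\}\ge f(X_n)+\tfrac12a_n\|D(X_n)\|^2-Kn^{-1-\delta_0}.$$
It also gives $\|D\|^2\le K(\sup f-f)$. The supermartingale convergence theorem therefore yields, as in [19],

$$f(X_n)\ \text{has a finite limit } f_\infty,\qquad \sum a_n\|D(X_n)\|^2<\infty\quad\text{a.s.}\tag{6}$$

Moreover $D(X_n)$ is bounded both a.s. and in mean square.

**4. Perturbed steepest ascent.** This section is deterministic. A *path* is a Lipschitz map $x$ of a compact interval into $R^p$. Its *perturbation* relative to a function $P$ is
$$w(s,t)=x(t)-x(s)-\int_s^t\nabla P(x(r))\,dr .$$
The main step is Lemma 4, an inequality for polynomials whose constant does not depend on the coefficients. This uniformity allows us to apply it to all the Taylor polynomials of $f$.

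We use the basic theory of semialgebraic sets [9]: closure under first order definitions, semialgebraic choice, decomposition into $C^1$ cells, and uniform bounds in families. A *semialgebraic family* consists of the fibres of one semialgebraic set. We also need two further results.

(A) *Limits of semialgebraic sets* (Bröcker; see [15]). Every sequence from a semialgebraic family of subsets of $R^m$ has a subsequence $G_n$ with a semialgebraic limit $G$. This means that $\operatorname{dist}(z,G_n)\to0$ for $z\in G$, and $\liminf\operatorname{dist}(z,G_n)>0$ for $z\notin G$. The result is usually stated for Hausdorff limits of compact sets; the present form follows by mapping $R^m$ semialgebraically onto a ball and taking closures.

(B) *Lipschitz selection* (Fefferman and Shvartsman [10], Theorem 1.1). There is a constant $\kappa=\kappa(p)$ with the following property. Let a nonempty compact convex set $\Gamma(y)\subset R^p$ be given for each point $y$ of a metric space. If each subset of at most $2^p$ points carries a selection $\xi(y)\in\Gamma(y)$ with Lipschitz constant at most $\lambda$, then the whole space carries one with constant at most $\kappa\lambda$.

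**LEMMA 1.** *Let a semialgebraic family of real functions $\phi$ on subsets of $[0,1]$ be given, and let $\eta>0$. There is a $K$ such that each $\phi$ is differentiable, with $|\phi'|\le K|\phi|$, outside a subset of its domain of measure at most $\eta$.*

**PROOF.** There is a $d$, depending only on the family, with two properties. First, each $\phi$ satisfies an identity $\sum_{i\le d}q_i(r)\phi(r)^i=0$, where the $q_i$ are polynomials of degree at most $d$, not all zero. Second, the domain of $\phi$ consists of at most $d$ points and intervals, on each of which $\phi$ is $C^1$, monotone, and either identically zero or nowhere zero.

Remove the points within distance $\eta/\{4d(d+1)\}$ of a complex root of a nonzero $q_i$. This removes measure at most $\eta/2$ and leaves boundedly many intervals. On each of them every nonzero $|q_i|$ varies by a bounded factor.

Where $\phi\ne0$, the two largest terms of the identity have absolute values within a factor $d$ of each other. Hence on each remaining interval where $\phi\ne0$, the function $\log|\phi|$ stays within a bounded distance of a set of boundedly many constants. Its range thus has bounded measure, and monotonicity gives $\int|\phi'/\phi|\le K$ there. Markov's inequality completes the proof. ∎

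Let $P$ be a polynomial of degree at most $k$, and put $J=2^p$. Define $G(P)$ to be the set of all $(x,P(x),g,\delta)$, with $g\in R^p$ and $\delta>0$, which have the following property. For every $e\in R^p$ there are points $y_1,\dots,y_J$, with $|P(y_i)-P(x)|\le\delta$, for which **no** map $\xi:\{x,y_1,\dots,y_J\}\to R^p$ satisfies

$$\xi(x)=e,\quad \operatorname{Lip}\xi\le1/\delta,\quad (\xi(y_i),\nabla P(y_i))\ge(e,g)+\delta(1+\|e\|)\ \text{ for all } i.\tag{7}$$

Informally, $g$ behaves like an average of gradients of $P$ when tested against Lipschitz vector fields. The sets $G(P)$ form a semialgebraic family, and membership is preserved when $\delta$ is increased.

Let $G$ be the limit, as in (A), of a sequence $G(P_n)$. Membership in $G$ is also preserved when $\delta$ is increased. Call $(e,h)\in R^p\times R$ *compatible* at $z\in R^{p+1}$ if for each $\eta>0$ there is a $\delta>0$ such that
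$$|h-(e,g)|\le\eta\quad\text{whenever }(z,g,\delta)\in G .$$
The vectors compatible at $z$ form a linear space.

**LEMMA 2.** *If $z(r)=(x(r),v(r))$, $0<r<1$, is a semialgebraic $C^1$ curve in $R^p\times R$, then $z'(r)$ is compatible at $z(r)$ for almost all $r$.*

**PROOF.** Suppose not. An infinite semialgebraic subset of the line contains an interval. So, after reversing the curve if necessary, there are $\eta>0$ and a compact interval $I$ such that for all $r\in I$ and $\delta>0$ some $g=g(r,\delta)$ satisfies
$$(z(r),g,\delta)\in G,\qquad v'(r)>(x'(r),g)+\eta .$$
Choose $g$ semialgebraically, and fix $\delta\in(0,1)$.

Take $B$ so large that $\|g\|\le B$ on three quarters of $I$, and put $\rho=\delta/(B+1)$. Let $I_n$ be the set of $r\in I$ for which $\|g\|\le B$ and $(z(r),g,\delta)$ is at distance less than $\rho$ from $G(P_n)$. Fix $n$ so large that $I_n$ has more than half the measure of $I$.

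For $r\in I_n$ choose $(\tilde x,P_n(\tilde x),\tilde g,2\delta)\in G(P_n)$ with $\tilde x$, $P_n(\tilde x)$, $\tilde g$ within $\rho$ of $x$, $v$, $g$ respectively. Where $\tilde x$ is differentiable in $r$, choose points $y_i(r)$ as in the definition of $G(P_n)$, for $e=\tilde x'(r)$. Write $y_0=\tilde x$.

All these choices can be made semialgebraically in $r$, $\delta$, $B$ and the coefficients of $P_n$ jointly. The resulting functions of $r$ therefore belong to families which do not depend on $\delta$, $B$ or $n$. Apply Lemma 1 to the coordinates of $\tilde x-x$ and of $y_i-y_j$, and to $P_n(y_i)-v$. We obtain an $r\in I_n$ at which
$$\|\tilde x'-x'\|\le K\rho,\qquad \|y_i'-y_j'\|\le K\|y_i-y_j\|,\qquad |(y_i',\nabla P_n(y_i))-v'|\le K\delta$$
for $0\le i,j\le J$, with $K$ independent of $\delta$.

Thus $\xi(y_i)=y_i'$ is a well defined map with Lipschitz constant at most $K$. Also $(\tilde x',\tilde g)\le(x',g)+K\delta$, so that
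$$(\xi(y_i),\nabla P_n(y_i))\ge(\tilde x',\tilde g)+\eta-K\delta .$$
Since $\|\tilde x'\|\le K$, for small $\delta$ this map satisfies (7) with $\tilde x,\tilde g,2\delta$ in place of $x,g,\delta$. This contradicts the choice of the $y_i$. ∎

**LEMMA 3.** *For $0<\epsilon<1$ there is an $\eta=\eta(p,k,\epsilon)>0$ with the following property. Let $P$ have degree at most $k$, let $x$ be a path on $[0,1]$ with perturbation $w$, and put $v(t)=P(x(t))$. Suppose that $v(1)-v(0)\le1$ and that, for all $s<t$,*

$$\|w(s,t)\|\le\eta(t-s)^{1/2},\qquad v(t)-v(s)\ge\frac{\|x(t)-x(s)\|^2}{2(t-s)}-(t-s)^\epsilon .\tag{8}$$

*Then $v(1)-v(0)\ge\|x(1)-x(0)\|^2-\frac12$.*

**PROOF.** Suppose that there are counterexamples $P_n,x_n,v_n$ with $\eta_n\to0$. We may take $x_n(0)=0$ and $v_n(0)=0$. By (8),
$$|v_n(r)-v_n(s)|\le\omega_n(s,t):=|v_n(t)-v_n(s)|+(t-s)^\epsilon\qquad(s\le r\le t).$$
Hence $|v_n|\le2$, and then (8) shows that the $x_n$ are equicontinuous. Pass to a subsequence along which $x_n\to x$ uniformly and $G(P_n)$ has a limit $G$. Let $v$ be a cluster point of the $v_n$ in the product space $[-2,2]^{[0,1]}$.

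We have $v(t)-v(s)\ge-(t-s)^\epsilon$ for $s<t$. So $v$ has one-sided limits, with $v(t-)\le v(t)\le v(t+)$, and it has at most countably many discontinuities. Put $z=(x,v)$, and define $\omega$ from $v$ as above. We claim that, for a constant $K_0$,

$$\Big(z(s),\ \frac{x(t)-x(s)}{t-s},\ K_0\,\omega(s,t)^{1/2}\Big)\in G\qquad(s<t).\tag{9}$$

Fix $s<t$. Write $\omega_n=\omega_n(s,t)$, $g_n=(x_n(t)-x_n(s))/(t-s)$ and $M=x_n([s,t])$. Divide $[s,t]$ into $2^j$ equal parts and let $\Delta$ denote an increment over one part. Summing (8) gives
$$\sum\|\Delta x_n\|^2\le2^{1-j\epsilon}(t-s)\omega_n,\qquad \sum\|\Delta w_n\|^2\le\eta_n^2(t-s).$$

Let $\xi:M\to R^p$ have Lipschitz constant $\lambda$, and put $e=\xi(x_n(s))$. Consider the sums $\sum(\xi(x_n),\Delta x_n-\Delta w_n)$, with $\xi(x_n)$ evaluated at the left endpoint of each part. They converge to the integral of $(\xi,\nabla P_n)$ along the path. By Schwarz's inequality, the sums at levels $j-1$ and $j$ differ by at most $K\lambda2^{-j\epsilon/2}(t-s)(\omega_n+\eta_n^2)$. Adding these differences, as in Young [20], we get

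$$\frac1{t-s}\int_s^t(\xi(x_n(r)),\nabla P_n(x_n(r)))\,dr\le(e,g_n)+\eta_n\|e\|+K_1\lambda(\omega_n+\eta_n^2).\tag{10}$$

Now let $\delta\ge\max(\omega_n,\eta_n)$ and $\delta^2>K_1\kappa(\omega_n+\eta_n^2)$. Suppose that $(x_n(s),v_n(s),g_n,\delta)\notin G(P_n)$. Then there is an $e$ for which any $J$ points of $M$ admit a map satisfying (7). So (B) applies on $M$, with $\lambda=1/\delta$, to the sets
$$\Gamma(y)=\{\xi:\ \|\xi-e\|\le\|y-x_n(s)\|/\delta,\ \ (\xi,\nabla P_n(y))\ge(e,g_n)+\delta(1+\|e\|)\}.$$
The selection it provides has Lipschitz constant at most $\kappa/\delta$ and contradicts (10). Hence the point does belong to $G(P_n)$. Letting $n\to\infty$ through a subsequence on which $v_n(s)\to v(s)$ and $v_n(t)\to v(t)$, and noting that $0<\omega\le5$, we obtain (9).

Next put $q=x(1)$ and
$$\psi(t)=v(t)-2(q,x(t))+(\|q\|^2+\tfrac14)t .$$
Then $\psi(0)=0$, $\psi(1)\le-\frac14$, and $\psi$ has no downward jumps. So for each $l\in(-\frac14,0)$, $\psi$ takes the value $l$ at the time $\inf\{t:\psi(t)\le l\}$. These times form an uncountable set $H$ on which $\psi$ is strictly decreasing.

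Among the semialgebraic sets $S\subset R^{p+1}$ for which $H_S=\{t\in H:z(t)\in S\}$ is uncountable, choose one of least dimension $d$. By cell decomposition we may suppose that $S$ is a point or the image of $(0,1)^d$ under a semialgebraic $C^1$ embedding.

Consider the points of $S$ at which some tangent vector is not compatible. They form a semialgebraic set, which is empty if $d=0$. If $d>0$, it is null in $S$, by Lemma 2 applied to the coordinate curves and by Fubini's theorem, and so has dimension less than $d$. In either case it contains $z(t)$ for only countably many $t\in H$.

Also, only countably many points of $H_S$ are discontinuities of $v$ or are isolated in $H_S$ from the right. We can therefore find $s$ and $s_j\downarrow s$, all in $H_S$, such that $v$ is continuous at $s$ and every tangent vector to $S$ at $z(s)$ is compatible.

Put $(g_j,h_j)=(z(s_j)-z(s))/(s_j-s)$. By (9), $(z(s),g_j,\delta_j)\in G$ with $\delta_j\to0$. Compatibility gives $(e,g_j)\to h$ for each tangent vector $(e,h)$, and hence uniformly on the unit ball of the tangent space. In particular $e=0$ implies $h=0$, so $|h|\le K\|e\|$ on that space.

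Since $z(s_j)\to z(s)$ within $S$, the vector $(g_j,h_j)$ differs from a tangent vector by $o(\|g_j\|+|h_j|)$. It follows first that $|h_j|\le K\|g_j\|$, and then that $h_j=\|g_j\|^2+o(1+\|g_j\|^2)$. Consequently
$$\frac{\psi(s_j)-\psi(s)}{s_j-s}=\|g_j-q\|^2+\tfrac14+o(1+\|g_j\|^2),$$
which is positive for large $j$. But $\psi$ decreases on $H$, a contradiction. ∎

**LEMMA 4.** *For $0<\epsilon<1$ there is a $K=K(p,k,\epsilon)$ with the following property. If $P$ has degree at most $k$, and the perturbation of a path satisfies $\|w(s,t)\|^2\le C(t-s)^{1+\epsilon}$ for all $s<t$, then*
$$P(x(t))-P(x(s))\ge\frac{\|x(t)-x(s)\|^2}{2(t-s)}-KC(t-s)^\epsilon .$$

**PROOF.** Let $\Delta$ denote an increment over a subinterval of length $h$. Let $A$ be the supremum, over all subintervals, of
$$h^{-\epsilon}\{\|\Delta x\|^2/(2h)-\Delta P\}.$$
Suppose that $A>C/\eta^2$, with $\eta$ from Lemma 3. Since the path is Lipschitz, the expression tends to zero with $h$. So $A$ is finite and is attained on some interval $[s,s+h]$.

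For this interval put $B=\max(Ah^\epsilon,\Delta P)>0$. The polynomial $y\mapsto P((hB)^{1/2}y)/B$ and the path $r\mapsto x(s+hr)/(hB)^{1/2}$ satisfy the hypotheses of Lemma 3. Hence $\Delta P\ge\|\Delta x\|^2/h-B/2$. Since $\Delta P=\|\Delta x\|^2/(2h)-Ah^\epsilon$, we get
$$B/2\ge\|\Delta x\|^2/(2h)+Ah^\epsilon\ge B,$$
which is impossible. Thus $A\le C/\eta^2$. ∎

**LEMMA 5.** *Let $f$ satisfy* (a) *and let $0<\epsilon<1$. There is a $K$ with the following property. If $\ell>0$, and the perturbation relative to $f$ of a path on $[0,T]$ satisfies*

$$\|w(s,t)\|^2\le\ell^2\{\ell^{k-2}(t-s)\}^{1+\epsilon}\quad\text{for } 0<t-s\le\ell^{2-k},\tag{11}$$

*then*
$$f(x(T))-f(x(0))\ge\|x(T)-x(0)\|^2/(4T)-K(\ell^k+\ell^{2k-2}T).$$

**PROOF.** Let $h=\beta\ell^{2-k}$, where $0<\beta\le1$. Cut the path into successive pieces, ending a piece as soon as it has lasted time $h$ or has reached distance $\ell$ from its starting point. There are finitely many pieces.

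On a piece, let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at the starting point. There $|f-P|\le K\ell^k$ and $\|D-\nabla P\|\le K\ell^{k-1}$. So (11) holds on the piece relative to $P$, up to a constant factor. Lemma 4 gives
$$\Delta f\ge\|\Delta x\|^2/(2\Delta t)-K_2\ell^k$$
for the increments over the piece, with $K_2\ge1$ independent of $\beta$.

Take $\beta=1/(4K_2)$. If $\|\Delta x\|=\ell$, then $K_2\ell^k\le\|\Delta x\|^2/(4\Delta t)$. There are at most $1+T/h$ other pieces. Now add over the pieces and use $\sum\|\Delta x\|^2/\Delta t\ge\|x(T)-x(0)\|^2/T$. ∎

**5. Convergence.**

**PROOF OF THEOREM 4.** Define $\ell$, depending on $n$, by $\ell^{k-1}=n^{\alpha-1-\delta}$. Condition (e) says that $\alpha-2\gamma>k(1-\alpha)/(k-1)$. So we can fix $0<\delta<\min(\frac12,\frac12\delta_0)$ such that $\tau_n\le Kn^{-\delta}\ell^k$. Put $\epsilon=\delta/4$.

Apply Burkholder's inequality with (5) for a large $q$, followed by Markov's inequality and the Borel-Cantelli lemma. We find that a.s., for all large $n$,

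$$\Big\|\sum_{l=i}^{j-1}a_lU_l\Big\|^2\le n^\epsilon\tau_n(t_j-t_i)\qquad(n\le i<j\le2n).\tag{12}$$

Let $x(t)$ be the piecewise linear path on $[t_n,t_{2n}]$ with $x(t_j)=X_j$. On $(t_j,t_{j+1})$,
$$x'(t)-D(x(t))=U_j+\{L_j+D(X_j)-D(x(t))\}.$$
By (4), (12) and the boundedness of $D(X_j)$, the term in braces is $O(n^{\alpha-1-\delta_0+\epsilon})=o(\ell^{k-1})$. By (12), the integral of the first term over $[s,t]$ has squared norm at most
$$Kn^\epsilon\tau_n(t-s)\min\{1,(t-s)/a_n\}\le Kn^{2\epsilon-\delta}\ell^k(t-s)^{1+\epsilon}.$$
Since $\ell^{k-2}\ge1/n$ and $3\epsilon<\delta$, condition (11) holds for large $n$.

Apply Lemma 5 on $[t_n,t_m]$, with $T=t_m-t_n$. We have $T\ell^{k-1}\le Kn^{-\delta}$, so $T(\ell^k+\ell^{2k-2}T)\le Kn^{-\delta}$. This proves (3) with $\delta/2$ in place of $\delta$. ∎

**PROOF OF THEOREM 1.** Let $N$ run through the powers of 2. Put $T_N=t_{2N}-t_N$, which is of exact order $N^{1-\alpha}$. Theorem 4 and the inequality $r^2\ge2rN^{-\delta}-N^{-2\delta}$ show that for some $\delta>0$, a.s. for all large $N$,

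$$T_N\{f(X_{2N})-f(X_N)\}\ge K^{-1}N^{-\delta}\|X_{2N}-X_N\|-KN^{-2\delta}.\tag{13}$$

We deduce convergence from (b), (6) and (13) alone.

Suppose that $f_\infty=\inf f$. Then the increments $f(X_{2N})-f(X_N)$, $f(X_{4N})-f(X_{2N}),\dots$ have a nonpositive sum. By (13), their negative parts add up to at most $KN^{\alpha-1-2\delta}$. Hence the first increment is at most $KN^{\alpha-1-2\delta}$, and (13) gives $\|X_{2N}-X_N\|\le KN^{-\delta}$. So $X_N$ converges along the powers of 2 to a point at which $f$ attains its infimum. This would be a second stationary point.

Therefore $f_\infty>\inf f$, and by (b) the sequence $X_n$ is bounded. By (6) and $\sum a_n=\infty$, it has a stationary limit point. So $f_\infty=f(\theta)$, and $X_n\to\theta$. ∎

**PROOF OF THEOREM 3.** It suffices to prove (13). In this proof we multiply $\tau_n$ by the error variance, so that $a_nU_n$ is normal with covariance $2a_n\tau_nI$.

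Realize the errors by a Brownian motion $B$, and for $t_n\le t\le t_{n+1}$ put
$$x(t)=X_n+(t-t_n)\{D(X_n)+L_n\}+(2\tau_n)^{1/2}\{B(t)-B(t_n)\}.$$
Then $dx=\{D(x)+h\}dt+(2\tau_n)^{1/2}dB$, where $h=L_n+D(X_n)-D(x(t))$. By (4), $E\|h\|^2\le Kn^{2(\alpha-1-\delta_0)}$.

Let $\mathbf P$ be the law of $x$ on $[t_N,t_{2N}]$. Let $\mathbf Q$ be the law of the solution with $h=0$ and the same initial distribution; under either law write $X_n=x(t_n)$. Put $V=\tau_NT_N$, so that $V\le KN^{-\delta_0}$. By Girsanov's theorem, the relative entropy satisfies
$$\mathcal H(\mathbf P\mid\mathbf Q)\le(4\tau_{2N})^{-1}E\int_{t_N}^{t_{2N}}\|h\|^2dt\le KN^{-2\delta_0}/V .$$

Under $\mathbf Q$, the transition operator $Q_n$ from $t_n$ to $t_{n+1}$ is that of a diffusion which is symmetric with respect to $\mu_n(dx)=e^{f(x)/\tau_n}dx$. Its Dirichlet form is $\tau_n\int\|\nabla\phi\|^2d\mu_n$. The Gaffney-Davies estimate [6] states that $e^{-(q,\cdot)}Q_ne^{(q,\cdot)}$ has norm at most $\exp(a_n\tau_n\|q\|^2)$ on $L^2(\mu_n)$. Equivalently, the same bound holds on $L^2(dx)$ for the operator
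$$\phi\mapsto E_{\mathbf Q}\Big[\exp\Big\{(q,X_{n+1}-X_n)-\frac{f(X_{n+1})-f(X_n)}{2\tau_n}\Big\}\phi(X_{n+1})\ \Big|\ X_n=\cdot\ \Big].$$

Compose these operators and apply them to the indicator of the ball of radius $N$. The density of $X_N$ is at most $(4\pi a_{N-1}\tau_{N-1})^{-p/2}$. So, with $S_j=\sum_{n=N}^{j-1}\{f(X_{n+1})-f(X_n)\}/\tau_n$, Schwarz's inequality gives

$$E_{\mathbf Q}\big[\exp\{(q,X_j-X_N)-\tfrac12S_j\};\ \|X_j\|\le N\big]\le N^K\exp(\|q\|^2V)\qquad(N<j\le2N).\tag{14}$$

Put $\delta=\delta_0/4$ and $A=N^{-2\delta}/V$, so that $A\ge N^{\delta_0/2}/K$. Let $q$ range over $0$ and the vectors $\pm N^{-\delta}V^{-1}u_i$; then $\|q\|^2V\le A$. Let $\Omega_N$ be the event that, for some such $q$ and some $N<j\le2N$,
$$\|X_j\|\le N\quad\text{and}\quad(q,X_j-X_N)-\tfrac12S_j>2A .$$
By (14), $\mathbf Q(\Omega_N)\le e^{-A/2}$ for large $N$. The entropy inequality $\mathbf P(\Omega)\log\{1/\mathbf Q(\Omega)\}\le\mathcal H(\mathbf P\mid\mathbf Q)+\log2$ then gives $\mathbf P(\Omega_N)\le KN^{-\delta_0/2}$. This is summable over the powers of 2.

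Since $D(X_n)$ is bounded and $\sum a_n(L_n+U_n)$ converges, $\|X_j\|=O(t_j)=o(j)$ a.s. Hence a.s., for large $N$, we have $S_j\ge-4A$ for $N<j\le2N$, and
$$S_{2N}\ge2p^{-1/2}N^{-\delta}V^{-1}\|X_{2N}-X_N\|-4A .$$
Substitute these bounds in the identity
$$f(X_{2N})-f(X_N)=\tau_{2N-1}S_{2N}+\sum_{n=N+1}^{2N-1}(\tau_{n-1}-\tau_n)S_n ,$$
whose coefficients are positive and add up to $\tau_N$. Multiplication by $T_N=V/\tau_N$ gives (13). ∎

**6. Escape.** We construct a descending ridge whose flanks are corrugated on the length scale $\tau_n^{1/k}$. The error variance oscillates out of phase with the corrugation. That such a phase difference produces transport in a periodic potential is an idea of Büttiker [4] and Landauer [14]. Here the corrugation must create no stationary points, and the process must keep pace with the decreasing noise level.

**PROOF OF THEOREM 2.** *Scales.* Put
$$\mu=\alpha-2\gamma,\qquad m=2-k+k(1-\alpha)/\mu,\qquad \ell_n=\tau_n^{1/k},\qquad d_n=a_n\ell_n^{k-2}.$$
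Since (e) fails, $m\ge1$ and $\alpha<1$. By the choice of $m$, the quantity $na_n\ell_n^{k+m-2}$ does not depend on $n$. Hence $\ell_n^{k-1}\ge n^{\alpha-1}/K$. For any $f$ satisfying (a) we therefore have

$$\|L_n\|=o(\ell_n^{k-1}),\qquad a_n\le K\ell_n^k,\qquad d_n\to0,\qquad nd_n\to\infty,\tag{15}$$

and, for the KW procedure, $c_n=o(\ell_n)$.

*A periodic model.* Let $\rho=1/100$, and define
$$W(\phi)=-2\sin\phi-\tfrac14\sin2\phi,\qquad \sigma^2=2+\cos\phi,$$
$$b(s)=1-\rho^3(\rho^2+s^2)^{-3/2},\qquad g(s)=3\rho\{(\rho^2+s^2)^{1/2}-(1+s^2)^{1/2}\}.$$
For $v\in R^{p-1}$ and $r>0$ put
$$F(\phi,v)=-\tfrac12\|v\|^2+\epsilon W(\phi)b(v_1),$$
$$\Lambda(\phi,v,r)=F_\phi(1+\epsilon\sin\phi)+\epsilon g'(v_1)F_{v_1}+\epsilon r\sigma^2\{\cos\phi+g''(v_1)\},$$
where subscripts on $F$ denote derivatives. Uniformly in $\phi$ and $v$,
$$\Lambda/\epsilon=W'b-v_1g'+r\sigma^2(\cos\phi+g'')+O(\epsilon).$$
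Direct calculation gives
$$W'+\sigma^2\cos\phi=\tfrac12,\quad |W'|\le3,\quad \sigma^2\cos\phi\ge-1,\quad sg'(s)\le3\rho,\quad g''\ge3(1-b)-3\rho .$$
For $1\le r\le1.1$ these imply $\Lambda/\epsilon\ge0.4-13\rho-O(\epsilon)$. Also $b'(s)/s$ is bounded. We can thus fix $0<\epsilon<\frac14$ so small that

$$\Lambda\ge\epsilon/4\ \text{ for }1\le r\le1.1,\qquad F_{v_i}=-\kappa_iv_i\ \text{ with }\ \tfrac12\le\kappa_i(\phi,v)\le2 .\tag{16}$$

*The surface.* Write the points of $R^p$ as $(x,y)$ with $x\in R$ and $y\in R^{p-1}$, and write $X_n=(x_n,y_n)$. Let $\lambda>0$ be a constant, to be chosen below. Take an even $C^\infty$ function $\ell:R\to(0,1]$ with $\ell'<0$ on $(0,\infty)$ and $\ell'=-\lambda\ell^m$ on $[1,\infty)$. Such a function exists because $m\ge1$. It tends to zero at infinity, and each of its derivatives is $O(\ell)$. Put

$$\phi=\int_0^x\frac{ds}{\ell(s)},\qquad v=\frac y{\ell(x)},\qquad f(x,y)=\ell(x)^{k-1/2}\exp\{\ell(x)^{1/2}F(\phi,v)\}.\tag{17}$$

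The error variance at $(x,y)$ is $\sigma^2=2+\cos\phi$.

By (16), the gradient of $f$ in $y$ vanishes only at $y=0$, and there $f=\ell^{k-1/2}$. So the origin is the only stationary point. Also $0<f\le K\ell^{k-1/2}\exp(-\frac12\|y\|^2)$, so $f\to0$ at infinity. This proves (b).

For (a), write $f$ as the product of
$$\ell^{k-1/2}\exp(-\tfrac12\|y\|^2\ell^{-3/2})\qquad\text{and}\qquad\exp\{\epsilon\ell^{1/2}W(\phi)b(v_1)\}.$$
The derivatives of order $j$ of the first factor are $O(\ell^{k-1/2-3j/4})$. The second factor is bounded, and its derivatives of order $j\ge1$ are $O(\ell^{1/2-j})$, because $s^ib^{(j)}(s)$ is bounded for $i\le j$. By Leibniz's rule, the derivatives of $f$ of order $j\ge2$ are $O(\ell^{k-j})$. This proves (a).

*Moving barriers.* For fixed $r\ge1$ and large $n$, define $\xi_n(r)>1$ by $\ell(\xi_n(r))^k=\tau_n/r$. Then $\xi_n(r)$ increases in $r$ and tends to infinity with $n$. The equation $\ell'=-\lambda\ell^m$ and the constancy of $na_n\ell_n^{k+m-2}$ give

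$$\xi_{n+1}(r)-\xi_n(r)\sim K_3\lambda^{-1}r^{(1-\alpha)/\mu}\,a_n\,\ell(\xi_n(r))^{k-1},\tag{18}$$

where $K_3$ depends only on $k$ and the gains. Choose $\lambda$ so that the coefficient $K_3\lambda^{-1}r^{(1-\alpha)/\mu}$ is less than $\epsilon/5$ at $r=1.1$. Then choose $R>3$ so that it exceeds 1 at $r=R$.

Since $|\ell'|\le\lambda\ell$ on $[1,\infty)$, both $\xi_n(1.1)-\xi_n(1)$ and $\xi_n(2R)-\xi_n(R)$ are at least $5\beta$, where $\beta=(\log1.1)/(5k\lambda)$. Define the region
$$\mathcal R_n=\{(x,y):\ \xi_n(1)\le x\le\xi_n(2R),\ \ |y_i|\le\ell_n^{9/10}\text{ for all } i\}.$$
In this region $\ell=\ell(x)$ is of exact order $\ell_n$, and $\|v\|\le K\ell^{-1/10}$. The estimates below hold uniformly on $\mathcal R_n$ as $n\to\infty$.

*The drift.* Differentiation of (17) gives $D=\ell^{k-1}\{(F_\phi,F_v)+o(1)\}$. Since $|F_\phi|\le3\epsilon$, it follows from (15) that for large $n$ and $X_n\in\mathcal R_n$,

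$$|E\{x_{n+1}-x_n\mid\mathcal F_n\}|\le a_n\ell(x_n)^{k-1}.\tag{19}$$

For a lower bound we use the function
$$\Psi(x,y)=x+\epsilon\ell(x)\{g(v_1)-\cos\phi\}.$$
Everywhere, $\Psi=x+O(\ell)$ and the derivatives of $\Psi$ of order $j\ge1$ are $O(\ell^{1-j})$. Its gradient and Laplacian are
$$\nabla\Psi=(1+\epsilon\sin\phi,\ \epsilon g',\ 0,\dots,0)+O(\ell),\qquad \nabla^2\Psi=\epsilon\ell^{-1}(\cos\phi+g'')+O(1).$$

Given $X_n\in\mathcal R_n$, the step $X_{n+1}-X_n$ is normal with mean $a_n\{D(X_n)+L_n\}$. Its coordinates are independent, with variances $2a_n\tau_n\{\sigma^2(X_n)+o(1)\}$; for the KW procedure this uses $c_n=o(\ell_n)$.

Expand $\Psi(X_{n+1})$ to second order about $X_n$. The mean of the step contributes $O(a_n^2\ell^{2k-3-1/5})$ to the quadratic term. Since $\log\ell$ is Lipschitz and the step is normal, the remainder has expectation
$$O(\ell^{-2}(a_n\tau_n)^{3/2})=O(a_n\ell^{k-1}d_n^{1/2}).$$
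By (15), both are $o(a_n\ell^{k-1})$. Hence

$$E\{\Psi(X_{n+1})-\Psi(X_n)\mid\mathcal F_n\}=a_n\ell^{k-1}\{\Lambda(\phi,v,\tau_n/\ell^k)+o(1)\}.\tag{20}$$

Combining (16) and (18)–(20), and recalling that $\ell$ decreases, we have two conclusions for large $n$ and $X_n\in\mathcal R_n$.

- (i) If $x_n\le\xi_n(1.1)$, the next increment of $\Psi(X_n)-\xi_n(1.1)$ has nonnegative conditional mean.
- (ii) If $x_n\ge\xi_n(R)$, the next increment of $x_n-\xi_n(R)$ has nonpositive conditional mean.

*Confinement.* Start the process at a large time $N$ in the box $\xi_N(2)<x<\xi_N(3)$, $|y_i|<\ell_N$. Let $\nu$ be the first $n\ge N$ with $X_n\notin\mathcal R_n$. We show that $\Pr\{\nu<\infty\}\to0$ as $N\to\infty$, uniformly over the box.

First consider exits in $y$. Let $s_n$ be one coordinate of $y_n/\ell_n$. By (16) and (17), on $\mathcal R_n$ the derivative $\partial f/\partial y_i$ equals $-\ell_n^{k-2}y_i$ times a factor lying between two positive constants. By (15), $\ell_n/\ell_{n+1}=1+o(d_n)$. So for $n<\nu$ the variable $s_{n+1}$ is conditionally normal, with variance at most $Kd_n$ and with mean at most $(1-d_n/K)|s_n|+d_n$ in absolute value.

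For a normal variable $s$ we have $E\cosh s=\cosh(Es)\exp(\frac12\operatorname{Var}s)$. It follows that $E\{\cosh s_{n+1}\mid\mathcal F_n\}$ is at most $\cosh s_n$ when $|s_n|$ exceeds a fixed constant, and at most $\cosh s_n+1$ otherwise. Hence $E\cosh s_{n\wedge\nu}\le n$. The probability of an exit in this coordinate is therefore at most $\sum_{n\ge N}n/\cosh(\ell_n^{-1/10})$, which tends to zero.

Next consider exits in $x$. Since $\Psi$ is Lipschitz, the martingale parts of $\Psi(X_{n\wedge\nu})$ and $x_{n\wedge\nu}$, started from zero at time $N$, have variances at most $K\sum_{n\ge N}a_n\tau_n=o(1)$. With probability tending to one, both stay in $[-\beta,\beta]$ forever.

On this event, suppose that $\nu<\infty$ and $x_\nu<\xi_\nu(1)$. Let $j$ be the last index before $\nu$ with $x_j\ge\xi_j(1.1)$. By (18) and (19),
$$x_{j+1}-\xi_{j+1}(1.1)\ge-2\beta-o(1).$$
Apply (i) for $j<n<\nu$, and use $\Psi=x+o(1)$. We obtain $x_\nu-\xi_\nu(1.1)\ge-4\beta-o(1)$, which contradicts $\xi_\nu(1.1)-\xi_\nu(1)\ge5\beta$. The same argument with (ii) excludes $x_\nu>\xi_\nu(2R)$.

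Thus $\Pr\{\nu=\infty\}\ge\frac12$ for large $N$. On this event $x_n\ge\xi_n(1)\to\infty$. Whatever $X_1$ may be, $X_N$ has an everywhere positive density and so lies in the box with positive probability. The Markov property completes the proof. ∎

**7. Discussion.** 1. Under (d), condition (e) can be written as
$$k>\frac{\alpha-2\gamma}{2\alpha-2\gamma-1}.$$
For the usual choice $\alpha=1$ the right side is 1, so bounded second derivatives suffice in Theorem 1. For the KW procedure with $\alpha=0.9$ and $\gamma=0.35$, $k=3$ suffices and $k=2$ does not. For the gradient procedure with $\alpha=0.6$, $k=4$ suffices and $k=3$ does not. If all derivatives of order at least two are bounded, then (b), (c) and (d) alone imply convergence.

2. For the KW procedure, the examples of Theorem 2 satisfy every hypothesis of Venter's theorem, including boundedness of the second derivatives. So the alternative $\|X_n\|\to\infty$ cannot be removed from that theorem when $p\ge2$, as he suspected. In these examples $D$ is globally Lipschitz and $\theta$ is globally asymptotically stable for $x'=D(x)$. Hence these two properties, together with the classical conditions on gains and errors, do not imply convergence even for a gradient field.

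3. A hill which is bounded below never satisfies Venter's condition $\liminf_{\|x\|\to\infty}\|x\|\,\|D(x)\|>0$. Under that condition, a unit speed path of steepest descent from a distant point $x_0$ would lose height at rate at least $1/\{K(\|x_0\|+s)\}$ at time $s$, and $f$ would be unbounded below. His other condition forces the distant contours to enclose regions which are star-shaped about $\theta$. Theorems 1 and 3 require neither condition.

4. The use of tangent spaces in Lemma 3 follows the idea of the projection formula of Bolte, Daniilidis, Lewis and Shiota [2]. Lipschitz vector fields adapted to algebraic sets go back to Mostowski [17]. Lai and Song [13] and Chzhen and Schechtman [5] have used stratifications to estimate subgradient sequences of a fixed tame function. Their constants depend on that function, whereas the constant in Lemma 4 depends only on the degree, the dimension and $\epsilon$.

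5. Escape to infinity under noise of spatially constant intensity is known for simulated annealing with logarithmic cooling [11]. Theorem 3 shows that it does not occur on hills at the much faster cooling rates in (d). Its proof uses normality, and we have not settled the case of identically distributed errors which are not normal when (e) fails.

6. Condition (c) is stronger than the bounded variance assumed in [19]. It enters through (12), which needs only finitely many moments for given $\alpha$, $\gamma$ and $k$. We have not determined the criterion for errors with only two moments, or for gains which are not powers of $n$.
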